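# STOCHASTIC LINEAR PROGRAMS FOR RECURSIVE RISK-ADJUSTED VALUES: A CHARACTERIZATION, AND THE MINIMAL SIZE FOR AVaR ON FINELY BRANCHING TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densing showed that a time-consistent extension of average value-at-risk (AVaR) to value processes is the optimal value of a stochastic linear program. We determine all recursions with this property among those built from one monotone, translation-equivariant, normalized, and loss-sensitive map per period. A single program represents the recursion on all finite scenario trees if and only if each map is a minimum of penalized mixtures of the current value and finitely many AVaRs, where the weights, the ratios of weight to level, and the penalty range over a polyhedron. For Densing's extension at level $\alpha$ on a tree with $N$ nodes, we give a formulation with $2N-1$ inequalities. If all transition probabilities are below $\min(\alpha,1-\alpha)/9$, then no linear formulation has fewer.

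**Key words.** multistage stochastic linear programming, average value-at-risk, time consistency, Kusuoka representation, extension complexity

**AMS subject classifications.** 90C15, 90C05, 91G70

## 1. Introduction.

A risk-adjusted value assigns a sure amount to an uncertain financial value; it is a risk measure with reversed sign [1]. The standard example in optimization is AVaR at level $\alpha\in(0,1]$,

$$\mathrm{AVaR}^\alpha[Y]=\max_{q\in\mathbb R}\Big(q-\frac1\alpha\mathbb E[(q-Y)^+]\Big),\tag{1.1}$$

because this maximization is a linear program [16].

Over several periods, time consistency is obtained by backward recursion [1, 4, 5]. For an adapted value process $(X)=(X_0,\dots,X_T)$, Densing considered

$$R_T^{(X)}=X_T,\qquad R_t^{(X)}=\min\big(X_t,\ \mathrm{AVaR}_t^\alpha[R_{t+1}^{(X)}]\big),\tag{1.2}$$

where $\mathrm{AVaR}^\alpha_t$ is evaluated conditionally on the information $\mathcal F_t$ at time $t$. His main result [6, Prop. 4.1] is that $R_0^{(X)}$ is the maximum of $R_0$ over adapted $R_t,Q_t,Z_t$ subject to

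$$R_t\le X_t,\quad R_t\le Q_t-\tfrac1\alpha\mathbb E[Z_{t+1}|\mathcal F_t],\quad Z_{t+1}\ge Q_t-R_{t+1},\quad Z_{t+1}\ge0.\tag{1.3}$$

The same finite list of constraints is valid on every scenario tree.

Several other sufficient conditions for such reformulations are known. Eichhorn and Römisch [7] and Guigues and Römisch [10] study risk measures that are defined by linear programs of a prescribed shape. Sopasakis, Schuurmans, and Patrinos [18] reformulate nested coherent risk measures on a fixed tree, given conic descriptions of the one-step maps. On the axiomatic side, Beiglböck, Pesenti, and Sylvestre [2, Cor. 2.16] extend Kusuoka's theorem [12]: under relevance and the Fatou property, the coherent, time-consistent, adapted-law-invariant risk measures are the nested worst cases of mixtures of AVaR. To our knowledge, it has not been determined which recursions admit a program like (1.3), or how small a program for (1.2) can be.

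We answer the first question in section 4, after the definitions in sections 2 and 3. A recursion has a stochastic linear program exactly when its one-step maps are *polyhedral mixtures of AVaR* (Proposition 4.1). Concavity and law invariance are consequences and need not be assumed. The program is explicit, and (1.3) is the case in which the polyhedron is a particular line segment. For law-invariant maps, the class does not grow if the coefficients of a program of bounded length may depend on the tree.

Section 5 treats the second question. On a tree with $N$ nodes, $2N-1$ inequalities suffice for (1.2). If the transition probabilities are below $\min(\alpha,1-\alpha)/9$, then this is the exact minimum among all linear formulations, with arbitrary coefficients and auxiliary variables (Proposition 5.1). The closest earlier result is that of Grande, Padrol, and Sanyal [9] on hypersimplices, which corresponds to one period with $b$ equally likely scenarios and integer $\alpha b$. Section 6 gives an asymptotically tight size bound for final values, and a necessary condition for a law-invariant coherent value to have formulations of linear size.

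The horizon $T\ge1$ is fixed. Unless stated otherwise, probability spaces are finite and all scenarios have positive probability. A filtration with trivial $\mathcal F_0$ is identified with its scenario tree. We set $\mathrm{AVaR}^0[Y]=\operatorname{ess\,inf}Y$.

## 2. Recursively defined risk-adjusted values.

We first specify the recursions and the programs to be compared. The construction from one-step maps follows [5].

**Definition 2.1** (one-step value). *A* one-step value $\Phi$ *assigns a real number $\Phi[x,Y]$ to every finite probability space, every $x\in\mathbb R$, and every random variable $Y$ on that space, such that*

(i) *$\Phi$ is nondecreasing in $x$ and in $Y$;*

(ii) *$\Phi[0,0]=0$, and $\Phi[x+r,Y+r]=\Phi[x,Y]+r$ for all $r\in\mathbb R$;*

(iii) *$\Phi[0,y]<0$ for $y<0$ on a space with one scenario (loss sensitivity).*

**Definition 2.2** (risk-adjusted process). *Given one-step values $\Phi_0,\dots,\Phi_{T-1}$, the* risk-adjusted process *of an adapted process $(X)$ is*

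$$R_T^{(X)}=X_T,\qquad R_t^{(X)}=\Phi_t\big[X_t,R_{t+1}^{(X)}\big],\quad t=0,\dots,T-1.\tag{2.1}$$

*In each node, $\Phi_t$ is evaluated on the set of children with the transition probabilities.*

The recursion (1.2) is the case $\Phi_t[x,Y]=\min(x,\mathrm{AVaR}^\alpha[Y])$. By monotonicity, every recursion (2.1) is time consistent in the sense of [6, Def. 2.3]: if $R_t^{(X)}\ge R_t^{(Y)}$ and $X_s=Y_s$ for $s<t$, then $R_0^{(X)}\ge R_0^{(Y)}$.

**Definition 2.3** (stochastic linear program). *A* stochastic linear program *has finitely many real random variables $U_1,\dots,U_a$ as unknowns. Each is measurable at a prescribed time, and $U_1$ is deterministic. The program maximizes $U_1$ subject to finitely many almost sure affine inequalities and equations, with deterministic coefficients, in the terms*

$$\mathbb E[U_i|\mathcal F_s],\qquad \mathbb E[X_t|\mathcal F_s],\qquad i=1,\dots,a,\quad s,t=0,\dots,T.$$

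*Its* length *is the number of unknowns and constraints. It* represents $R_0$ *on a tree if its optimal value is $R_0^{(X)}$ for every adapted $(X)$ on that tree.*

The terms with $s=T$ are the random variables themselves. A constraint may link any periods, and the program need not resemble the recursion. A related notion, descriptions of convex sets that are valid in all dimensions, is studied in [13].

## 3. Polyhedral mixtures of AVaR.

Mixtures of AVaR are usually parametrized by weights and levels. We use instead the weight $w$ and the ratio $v$ of weight to level. For $v\ge0$, formula (1.1) gives

$$\sup_{q\in\mathbb R}\big(wq-v\,\mathbb E[(q-Y)^+]\big)=\begin{cases}w\,\mathrm{AVaR}^{w/v}[Y]&\text{if }0\le w\le v,\\ +\infty&\text{otherwise,}\end{cases}\tag{3.1}$$

where a term with $w=0$ is zero; compare the conjugacy in [15]. Let

$$\Delta_k=\Big\{\theta=(\gamma,w,v,c)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R:\ \gamma\ge0,\ 0\le w\le v,\ \delta(\theta)=1\Big\},$$

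where $\delta(\theta)=\gamma+\sum_iw_i$. For $\theta\in\Delta_k$, let

$$\varphi_\theta[x,Y]=\gamma x+\sum_{i=1}^k w_i\,\mathrm{AVaR}^{w_i/v_i}[Y]+c.$$

A finite supremum in (3.1) is attained at one of the values of $Y$. Hence $\varphi_\theta[x,Y]$ is convex, piecewise linear, and continuous in $\theta$.

**Definition 3.1** (polyhedral mixture). *A* polyhedral mixture of AVaR *is a functional*

$$\Phi_\Theta[x,Y]=\min_{\theta\in\Theta}\varphi_\theta[x,Y],$$

*where $\Theta\subseteq\Delta_k$ is a nonempty, possibly unbounded polyhedron on which $c\ge0$. The* generators *of $\Theta$ are its vertices together with one vector from each extreme ray of its recession cone.*

Such a functional is concave, and it is law invariant, that is, it depends on $Y$ only through its distribution. The following are examples; in the last four, $\gamma=0$.

- The segment from $(1,0,0,0)$ to $(0,1,1/\alpha,0)$ gives $\min(x,\mathrm{AVaR}^\alpha[Y])$.
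- Fixed weights and $c=0$ give the finite convex combinations of AVaRs. Level $0$ is obtained by leaving $v_i\ge w_i$ free.
- The segment $v_1=w_1=1-w_2$, $0\le w_2\le v_2=\lambda$, $c=0$, with $0<\lambda\le1$, gives $\mathbb E[Y]-\lambda\mathbb E[(\mathbb E[Y]-Y)^+]$; see [17].
- The segment $v_1=w_1=1-w_2\in[1/\beta,1]$, $v_2=(\beta-1)w_1$, $c=0$, with $\beta>1$, gives an expectile; see [3].
- The ray $w=1$, $v\ge1$, $c=\beta(v-1)$, with $\beta>0$, gives the shortfall value $\max\{q:\mathbb E[(q-Y)^+]\le\beta\}-\beta$.

For $q\in\mathbb R^k$, we write $S_Y(q)$ for the vector with components $\mathbb E[(q_i-Y)^+]$.

**Lemma 3.2** (duality). *Let $G$ be a finite set of vectors $\theta=(\gamma,w,v,c)$ with $\gamma\ge0$ and $v\ge0$. If the problem*

$$\max_{r,q}\big\{r:\ \delta(\theta)\,r\le\gamma x+w^\top q-v^\top S_Y(q)+c\ \text{ for all }\theta\in G\big\}\tag{3.2}$$

*has a finite value, then this value is the minimum of $\varphi_\theta[x,Y]$ over $\operatorname{cone}(G)\cap\Delta_k$. In particular, if $G$ is the set of generators of a polyhedron $\Theta$ as in Definition 3.1, then the value of (3.2) is $\Phi_\Theta[x,Y]$.*

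*Proof.* The constraints are concave and piecewise linear. By linear duality, the maximum is attained and equals the minimum over nonnegative multipliers of the supremum of the Lagrangian. The multipliers combine the elements of $G$ into some $\theta\in\operatorname{cone}(G)$, and the Lagrangian is

$$(1-\delta(\theta))\,r+\gamma x+w^\top q-v^\top S_Y(q)+c.$$

By (3.1), its supremum over $(r,q)$ is $\varphi_\theta[x,Y]$ if $\theta\in\Delta_k$, and $+\infty$ otherwise.

Let $G$ be the set of generators of $\Theta$. Vertices have $\delta=1$, and rays have the form $(0,0,v,c)$ with $v,c\ge0$. Thus $\operatorname{cone}(G)\cap\Delta_k=\Theta$. Problem (3.2) is feasible with $q_i=\min Y$ and small $r$, and the constraint of any vertex bounds $r$ from above. ∎

## 4. Stochastic linear programming.

Our main result is that the polyhedral mixtures are the only one-step values that lead to stochastic linear programs.

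**Proposition 4.1** (characterization). *Let $R_0^{(\cdot)}$ be given by Definition 2.2. The following are equivalent.*

(i) *One stochastic linear program represents $R_0$ on every scenario tree.*

(ii) *Every $\Phi_t$ is a polyhedral mixture of AVaR.*

(iii) *Every $\Phi_t$ is law invariant, and there is a number $\ell$ such that on each tree $R_0$ is represented by some stochastic linear program of length at most $\ell$, which may depend on the tree.*

*If $\Phi_t=\Phi_{\Theta_t}$, where $\Theta_t\subseteq\Delta_{k_t}$ has the set of generators $G_t$, then $R_0^{(X)}$ is the optimal value of*

$$\left.\begin{aligned}&\max R_0\quad\text{s.t.}\\&\quad R_T\le X_T\\&\quad\delta(\theta)R_t\le\gamma X_t+w^\top Q_t-v^\top\mathbb E[Z_{t+1}|\mathcal F_t]+c,&&\theta\in G_t,\ t<T\\&\quad Z_{t+1}\ge Q_t-R_{t+1}\mathbf 1,\quad Z_{t+1}\ge0,&&t<T\end{aligned}\right\},\tag{4.1}$$

*where all variables are adapted and $Q_t,Z_{t+1}$ take values in $\mathbb R^{k_t}$. Every feasible solution satisfies $R_t\le R_t^{(X)}$ for all $t$.*

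For the first example of section 3, problem (4.1) is exactly (1.3). The main work is the necessity of (ii), which rests on the following lemma. A *one-step system* is a finite list of almost sure affine constraints, with deterministic coefficients, in $x$, $Y$, $\mathbb E[Y]$, an unknown deterministic vector, an unknown random vector $Z$, and $\mathbb E[Z]$.

**Lemma 4.2** (normal form). *Let $\Phi$ be a one-step value and $\mathcal C$ a nonempty class of finite probability spaces. Suppose that, on each space in $\mathcal C$, a given one-step system is solvable exactly when $\Phi[x,Y]\ge0$. Then $\Phi$ agrees on $\mathcal C$ with a polyhedral mixture $\Phi_\Theta$, $\Theta\subseteq\Delta_k$. Both $k$ and the number of inequalities defining $\Theta$ are bounded in terms of the number of unknowns and constraints of the system.*

*Proof.* We proceed in three steps. None of the constructions depends on the probability space.

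*Step 1. We eliminate the random unknowns.* The argument is a variant of the basis decomposition of Walkup and Wets [19]. By monotonicity, we may replace $Y$ in the system by a new unknown $Y'$ and add the constraint $Y'\le Y$. We include $Y'$ in $Z$, introduce deterministic unknowns for $\mathbb E[Z]$, and collect $x$ and all deterministic unknowns in a vector $u$. The system becomes

$$Z(\omega)\in P(Y(\omega),u)\ \text{ for all }\omega,\qquad\mathbb E[Z]=Bu,\tag{4.2}$$

where $P(y,u)=\{z:Wz\le b(u)+ye_1\}$. Here $W$ and $B$ are matrices, $b$ is affine, and the unit vector $e_1$ marks the row $Y'\le Y$.

By Farkas' lemma, all sets $P(Y(\omega),u)$ are nonempty if and only if

$$\mathbb E\big[\min\big(0,\ \mu_1Y+\mu^\top b(u)\big)\big]\ge0\tag{4.3}$$

for each $\mu$ in a finite set that spans the cone $\{\mu\ge0:W^\top\mu=0\}$. Assume (4.3). The support function $\sigma_\omega$ of $P(Y(\omega),u)$ is finite exactly on the cone $K$ spanned by the rows of $W$. For $\lambda\in K$,

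$$\sigma_\omega(\lambda)=\min_{\mu\in V(\lambda)}\big(\mu_1Y(\omega)+\mu^\top b(u)\big),$$

where $V(\lambda)$ is the set of vertices of $\{\mu\ge0:W^\top\mu=\lambda\}$. The attainable values of $\mathbb E[Z]$ form the polyhedron $\sum_\omega\mathbb P[\omega]P(Y(\omega),u)$. Hence (4.2) has a solution $Z$ if and only if

$$\mathbb E\Big[\min_{\mu\in V(\lambda)}\big(\mu_1Y+\mu^\top b(u)-\lambda^\top Bu\big)\Big]\ge0\tag{4.4}$$

for all $\lambda\in K$.

A finite set of vectors $\lambda$, depending only on $W$, suffices. For $\lambda\in K$, let $K_\lambda$ be the intersection of all cones that contain $\lambda$ and are spanned by rows of $W$. There are finitely many different $K_\lambda$, and they are polyhedral. If $z$ maximizes $\lambda^\top z$ on $P(Y(\omega),u)$, then the rows active at $z$ span a cone that contains $\lambda$, and $\sigma_\omega(\lambda')=\lambda'^\top z$ on this cone. So every $\sigma_\omega$ is linear on $K_\lambda$. It is therefore enough to impose (4.4) on a finite spanning set of each $K_\lambda$.

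We have replaced (4.2) by finitely many constraints of the form

$$\mathbb E[f(Y,u)]\ge0,\tag{4.5}$$

where $f(y,u)$ is a minimum of finitely many pieces $ay+\beta(u)$ with constant $a\ge0$ and affine $\beta$.

*Step 2. We express (4.5) by expected shortfalls.* Add to $f$ a piece with slope $0$ whose intercept is a new free unknown. This does not affect solvability, since the intercept can be taken large. Let $0=a_0<\dots<a_m$ be the distinct slopes of the pieces, and let $d_l=a_l-a_{l-1}$. We claim that (4.5) holds if and only if there are real numbers $e,q_1,\dots,q_m$ with

$$e-\sum_{l=1}^m d_l\,\mathbb E[(q_l-Y)^+]\ge0,\qquad e-\sum_{l=1}^id_lq_l\le\beta(u)\ \text{ for every piece }a_iy+\beta(u).\tag{4.6}$$

Let $\psi(y)=e-\sum_ld_l(q_l-y)^+$. For all $i$ and $y$,

$$\psi(y)\le a_iy+e-\sum_{l=1}^id_lq_l.\tag{4.7}$$

Thus (4.6) implies $\psi\le f(\cdot,u)$ and $\mathbb E[\psi(Y)]\ge0$, which gives (4.5). Conversely, $f(\cdot,u)$ is concave and piecewise linear, with slopes among the $a_i$, starting with $a_m$ and ending with $0$. So $f(\cdot,u)=\psi$ for some $e$ and $q_1\ge\dots\ge q_m$. Equality holds in (4.7) at $y=q_i$ if $i\ge1$, and for large $y$ if $i=0$. Since $\psi$ lies below every piece, the second group of inequalities in (4.6) follows. The first inequality is (4.5).

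Apply this to all constraints (4.5), and collect the numbers $q_l$ in a vector $q\in\mathbb R^k$. Regard the components of $S_Y(q)$ as formal variables $s_l$, and project out all variables other than $x,q,s$. We obtain a polyhedron $\Pi$ such that, on $\mathcal C$,

$$\Phi[x,Y]\ge0\iff(x,q,S_Y(q))\in\Pi\ \text{ for some }q.\tag{4.8}$$

*Step 3. We dualize.* The polyhedron $\Pi$ is nonempty because $\Phi[0,0]=0$. By (4.6), it is closed under decreasing $s$. By monotonicity of $\Phi$, we may also close it under increasing $x$ without affecting (4.8). Hence

$$\Pi=\{(x,q,s):\ \gamma x+w^\top q-v^\top s+c\ge0\ \text{ for all }(\gamma,w,v,c)\in G\}$$

for a finite set $G$ with $\gamma\ge0$ and $v\ge0$. Now $\Phi[x,Y]\ge r$ is equivalent to $\Phi[x-r,Y-r]\ge0$, and $S_{Y-r}(q-r\mathbf 1)=S_Y(q)$. By (4.8), $\Phi[x,Y]$ is the value of (3.2). Lemma 3.2 gives $\Phi=\Phi_\Theta$ on $\mathcal C$ with $\Theta=\operatorname{cone}(G)\cap\Delta_k$, and $\min_\Theta c=\Phi[0,0]=0$.

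In every step, the numbers of cones, vertices, rays, and inequalities are bounded in terms of the dimensions of the system. This proves the last assertion. ∎

*Proof* (Proposition 4.1).

*Step 1: (ii) implies (i) and (iii).* Since $v\ge0$, we may take $Z_{t+1}=(Q_t-R_{t+1}\mathbf 1)^+$ in (4.1). By Lemma 3.2, applied in each node, the constraints of period $t$ can be solved for $Q_t,Z_{t+1}$ exactly when $R_t\le\Phi_t[X_t,R_{t+1}]$. So $(R_t^{(X)})$ is part of a feasible solution. For any feasible solution, backward induction and monotonicity give $R_t\le R_t^{(X)}$. This proves the assertions about (4.1), and hence (i). As polyhedral mixtures are law invariant, (iii) follows too.

*Step 2: (i) implies (ii).* Fix $t$ and a finite probability space $\Omega$. Consider the tree that branches only between $t$ and $t+1$, according to $\Omega$. Put $X_s=0$ for $s<t$, $X_t=x$, and $X_s=Y$ for $s>t$. Definition 2.1(ii) gives $R_{t+1}^{(X)}=Y$, so $R_t^{(X)}=\Phi_t[x,Y]$. On a space with one scenario, $\Phi_s[0,y]\ge0$ exactly when $y\ge0$. Therefore

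$$R_0^{(X)}\ge0\iff\Phi_t[x,Y]\ge0.$$

On this tree, each conditional expectation is either the expectation or the identity. The constraints of the program, together with $U_1\ge0$, thus form a one-step system that does not depend on $\Omega$. A linear program attains a finite optimum, so this system is solvable exactly when $\Phi_t[x,Y]\ge0$. Lemma 4.2 applies.

*Step 3: (iii) implies (i).* We use limits of sets $C^\nu\subseteq\mathbb R^d$ along an ultrafilter, defined by $\lim C^\nu=\{\theta:\operatorname{dist}(\theta,C^\nu)\to0\}$. If the $C^\nu$ are polyhedra with a bounded number of inequalities, then the limit $C$ is a (possibly empty) polyhedron, again with a bounded number of inequalities. Indeed, $C^\nu\cap[-\rho,\rho]^d$ has a bounded number of vertices. Its limit is therefore a polytope with a bounded number of vertices, and it agrees with $C$ in the open cube. So in every open cube the closed convex set $C$ agrees with a polytope whose number of facets is bounded independently of $\rho$. The facet hyperplanes that meet the open cube, taken within the affine hull of $C$, then stabilize as $\rho\to\infty$, and they describe $C$.

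Fix $t$. For each finite set $\mathcal L$ of finitely supported distributions, choose a finite probability space that carries all of them. Apply the argument of Step 2 to this single space. By law invariance, we obtain $\Theta^{\mathcal L}\subseteq\Delta_k$ such that

$$\Phi_t[x,Y]=\Phi_{\Theta^{\mathcal L}}[x,Y]\quad\text{whenever the distribution of }Y\text{ is in }\mathcal L.$$

The number of inequalities is bounded, and after padding with zeros $k$ does not depend on $\mathcal L$. Fix an ultrafilter that contains $\{\mathcal L:\mathcal L\supseteq\mathcal L_0\}$ for every $\mathcal L_0$.

Some coordinates $v_i$ may tend to infinity. For $J\subseteq\{1,\dots,k\}$ and $H\in\mathbb N$, let $\Theta^{\mathcal L}_{J,H}$ consist of the points of $\Delta_k$ that agree, except possibly in $(v_i)_{i\in J}$, with a point of $\Theta^{\mathcal L}$ having $v_i\ge H$ for all $i\in J$. Put

$$\Theta_J=\bigcap_H\ \lim_{\mathcal L}\Theta^{\mathcal L}_{J,H}.$$

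The intersection is decreasing, so it is also a limit as $H\to\infty$. Using the observation on limits twice, we see that $\Theta_J$ is a polyhedron in $\Delta_k$, with $c\ge0$. We claim that

$$\Phi_t=\min_{J:\,\Theta_J\ne\emptyset}\Phi_{\Theta_J}.\tag{4.9}$$

Fix $x,Y$, and an integer $H_0\ge1/\min_\omega\mathbb P[\omega]$. If $v_i\ge H_0$, then the $i$th AVaR term of $\varphi_\theta[x,Y]$ has its least possible value $w_i\min Y$. Hence $\varphi_\theta[x,Y]\ge\Phi_t[x,Y]$ on $\Theta^{\mathcal L}_{J,H_0}$ whenever $\mathcal L$ contains the distribution of $Y$. By continuity, the same holds on $\Theta_J$.

For the reverse inequality, take minimizers $\theta^{\mathcal L}\in\Theta^{\mathcal L}$ for these $\mathcal L$. Their coordinates $\gamma$ and $w$ are bounded, and $0\le c\le\Phi_t[x,Y]-\min(x,\min Y)$. Let $J$ be the set of $i$ with $v_i^{\mathcal L}\to\infty$, and replace these coordinates by $H_0$. The modified points converge to a point $\theta\in\Theta_J$ with $\varphi_\theta[x,Y]=\Phi_t[x,Y]$. This proves (4.9).

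Finally, impose in each period the constraints of (4.1) for every nonempty $\Theta_J$, with separate variables $Q_t,Z_{t+1}$ for each $J$. As in Step 1, this program represents $R_0$ on every tree. ∎

## 5. Mean-risk optimization.

A mean-risk problem maximizes an expected payoff over processes $(X)$ that satisfy model-specific constraints and lie in the *acceptance set*

$$\mathcal A=\{(X):R_0^{(X)}\ge0\}.$$

For every recursion of Proposition 4.1, membership in $\mathcal A$ can be replaced by $R_0\ge0$ and the constraints of (4.1), which are jointly linear in $(X)$ and the unknowns. This extends [6, Prop. 5.1]. We now ask how many constraints are needed for the recursion (1.2).

Fix a tree with $N$ nodes, of which $I$ are nonterminal, and let $p^*$ be its largest transition probability. A *linear formulation* of $\mathcal A\subseteq\mathbb R^N$ is any finite system of linear inequalities and equations, in $X$ and auxiliary real variables, whose solution set projects onto $\mathcal A$. Its *size* is the number of inequalities, sign constraints included. No relation to the structure of the tree is required. With $R_0=0$, system (1.3) has size $3N+I-2$, or $2N+2I-2$ after substituting $R_T=X_T$.

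**Proposition 5.1** (minimal size). *Let $\alpha\in(0,1)$, and let $R_0^{(X)}$ be given by (1.2).*

(i) *$R_0^{(X)}$ is the optimal value of*

$$\left.\begin{aligned}&\max r\quad\text{s.t.}\\&\quad r+\sum_{s=1}^t\Big(\frac1\alpha\mathbb E[Z_s|\mathcal F_{s-1}]-Z_s\Big)\le X_t,&&t=0,\dots,T\\&\quad Z_t\ge0,&&t=1,\dots,T\end{aligned}\right\},\tag{5.1}$$

*where $(Z_t)$ is adapted. Setting $r=0$ gives a linear formulation of $\mathcal A$ of size $2N-1$.*

(ii) *If $p^*<\min(\alpha,1-\alpha)$, then every linear formulation of $\mathcal A$ has size at least $2N-1-4I$.*

(iii) *If $p^*<\min(\alpha,1-\alpha)/9$, then every linear formulation of $\mathcal A$ has size at least $2N-1$.*

Part (i) is elementary. It is an explicit form of the decomposition of a time-consistent acceptance set into one-step sets [4]; see also [6, Prop. 6.3] for final values. The substance lies in the lower bounds.

The hypothesis of (ii) does not suffice for the conclusion of (iii). For $T=1$, $\alpha=1/2$, and four equally likely scenarios, $\mathcal A$ is described by $X_0\ge0$ and one inequality for each of the six pairs of scenarios, whereas $2N-1=9$.

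The lower bounds need a lemma. A finite family of nonnegative functions on a set *generates* a function if that function is a nonnegative linear combination of its members. For $u\in\mathbb R^b$ with positive entries and $0<a<\sum_iu_i$, consider the *slice*

$$P=\Big\{y\in\mathbb R^b:\ 0\le y\le u,\ \sum_iy_i=a\Big\}.$$

Its *slacks* are the $2b$ functions $\sigma_i^0=y_i$ and $\sigma_i^1=u_i-y_i$. Its *margin* is $\min(a,\sum_iu_i-a)/\max_iu_i$. Let $\rho(P)$ be the least size of a family on $P$ that generates all slacks.

**Lemma 5.2.** (i) *On a Cartesian product of slices with margins above $1$ and with $b_1,\dots,b_g$ coordinates, a family that generates all slacks has at least $\sum_j(2b_j-4)$ members.*

(ii) *If the margin of $P$ is above $9$, then $\rho(P)=2b$.*

For $u=\mathbf 1$, $b\ge6$, and an integer $a$ with $2\le a\le b-2$, the value $2b$ is due to Grande, Padrol, and Sanyal [9, Thm. 1.1], whose base cases are checked by computer. We borrow two ideas from [9, sect. 2]: the use of opposite facets, and the alternative between an inductive step and a dimension count.

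*Proof.* For each slack we fix one representation by the family, and we say that the slack *uses* the members with positive coefficient. These members vanish wherever the slack does.

*Step 1. We prove a bound for slabs.* A *slab* is a set

$$\Big\{y:\ 0\le y\le u,\ a-2h\le\sum_iy_i\le a\Big\},$$

where $0<h<a$, $0<u_i\le h$, and either $a\le2h$ or $\sum_iu_i>a-h$. Its slacks are again $y_i$ and $u_i-y_i$. We show by induction that a product of slabs with $d$ coordinates in total needs $2d$ members. The case $d=0$ is trivial.

In a slab with $a\le2h$, put $\sigma_i=y_i$. In a slab with $a>2h$, put $\sigma_i=u_i-y_i$. In both cases, setting $\sigma_i=0$ leaves a slab in the other coordinates. Indeed, in the first case $a$ is unchanged. In the second case, $a$ becomes $a-u_i>h$, and $\sum_iu_i-a$ is unchanged. If some $\sigma_i$ uses at least two members, then these vanish on $\sigma_i=0$, and the induction hypothesis gives the claim.

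Otherwise, every $\sigma_i$ is a multiple of one member. In the coordinates $\sigma$, each slab with at least one coordinate has the form

$$\Big\{0\le\sigma\le u,\ e-2h\le\sum_i\sigma_i\le e\Big\},\qquad e>h,\quad e-2h<\sum_iu_i,$$

with $e=a$ in the first case and $e=\sum_iu_i-a+2h$ in the second. So the product has nonempty interior. Moreover, for each $l$ it has a point with $\sigma_l=u_l$ and all $\sigma_i>0$: in the slab containing $l$, take the coordinate sum $\min(e,\sum_iu_i)$. The $d$ members proportional to the $\sigma_i$ are therefore distinct, and no slack $u_l-\sigma_l$ uses any of them. The $d$ slacks $u_l-\sigma_l$ are linearly independent, so they need $d$ further members.

*Step 2. We prove (i).* In each slice, delete two coordinates with the largest bounds $u_i$, and let $h$ be the second largest bound. The projection of the slice onto the remaining coordinates contains the set $\{0\le y\le u,\ a-2h\le\sum y_i\le a\}$. Since the margin is above $1$, we have $a>h$, and the remaining bounds sum to more than $a-h$. So this set is a slab. Choose a preimage for every point of the product of these slabs, and apply Step 1.

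*Step 3. We study the defect $2b-\rho(P)\ge0$.* Setting one slack of each of $j\le2$ coordinates to zero gives a slice in the other coordinates, which we call a *$j$-restriction*. We claim that if the margin is above $3$ and no restriction has a larger defect than $P$, then the defect of $P$ is zero.

Because the margin is above $3$, any three coordinates can be prescribed freely within their bounds. Take a generating family of size $\rho(P)$, and let $A_i^\varepsilon$ be the set of members used by $\sigma_i^\varepsilon$. On a $j$-restriction, we can discard the members that vanish there. We can also discard those that are positive constants there, because every remaining slack has a zero on the restriction. By our assumption, at most $2j$ members can be discarded.

Restrict to $\sigma_i^\varepsilon=0$. This discards $A_i^\varepsilon$, so $|A_i^\varepsilon|\le2$. The opposite slack is a positive constant there. Hence $A_i^{1-\varepsilon}\setminus A_i^\varepsilon$ is nonempty, and if it has only one member, that member can be discarded as well. Consequently, $A_i^0$ and $A_i^1$ are either distinct singletons or disjoint pairs. In the first case, their two members are multiples of $\sigma_i^0$ and $\sigma_i^1$, and no slack of another coordinate uses them.

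Let $i\ne l$ be coordinates of the second kind, and suppose that $A_i^\varepsilon\cap A_l^\eta\ne\emptyset$. Restrict to $\sigma_i^\varepsilon=\sigma_l^{1-\eta}=0$. The members of $A_i^\varepsilon\cup A_l^{1-\eta}$ vanish. One of the two members of $A_l^\eta$ vanishes, so the other is a positive constant. Thus $|A_i^\varepsilon\cup A_l^{1-\eta}|\le3$, that is, $A_i^\varepsilon\cap A_l^{1-\eta}\ne\emptyset$. By symmetry, all four intersections are nonempty. So $i$ and $l$ use the same four members, and the four unions $A_i^\varepsilon\cup A_l^\eta$ are the four triples among them.

No third coordinate $m$ can use these four members. Otherwise $A_m^0$ would lie in one of the triples, and $y_m$ would vanish on the corresponding 2-restriction.

The coordinates therefore split into groups that use disjoint sets of members, with at least two members per coordinate in each group. This proves the claim.

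*Step 4. We prove (ii).* A restriction lowers the margin by at most $2$. Suppose that a slice with margin above $9$ has positive defect. Four applications of Step 3 give a slice with margin above $1$ and defect at least $5$. This contradicts (i). ∎

Sizes of minimal formulations are not additive in general, not even under Cartesian products [14]. In the following proof, the bounds for the nodes add up because the recursion (1.2) can stop in every node.

*Proof* (Proposition 5.1).

*Step 1. We prove (i).* Let $V_t$ be the left-hand side of the first constraint in (5.1). For $Z_{t+1}\ge0$, the choice $q=0$ in (1.1) gives $\mathrm{AVaR}_t^\alpha[-Z_{t+1}]\ge-\mathbb E[Z_{t+1}|\mathcal F_t]/\alpha$. Hence $V_t\le\mathrm{AVaR}^\alpha_t[V_{t+1}]$. For a feasible solution, backward induction yields $V_t\le R_t^{(X)}$, and so $r\le R_0^{(X)}$.

Conversely, let $r=R_0^{(X)}$. Let $Q_t$ attain the maximum (1.1) for $R_{t+1}^{(X)}$ in each node, and put $Z_{t+1}=(Q_t-R_{t+1}^{(X)})^+$. Then

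$$R_{t+1}^{(X)}-R_t^{(X)}\ge(Q_t-Z_{t+1})-\Big(Q_t-\frac1\alpha\mathbb E[Z_{t+1}|\mathcal F_t]\Big)=V_{t+1}-V_t.$$

Thus $V_t\le R_t^{(X)}\le X_t$, and the solution is feasible. There are $N$ constraints of the first kind and $N-1$ sign constraints.

*Step 2. We compute the dual cone.* For $s\in\mathbb R^N$ and a node $n$, let $y_n$ be the sum of $s$ over $n$ and its descendants. Let $\bar y_n=y_n-s_n$, which is the sum of $y_m$ over the children $m$ of $n$. For a child $m$ with transition probability $p_{nm}$, put $u_m=p_{nm}/\alpha$. With $r=0$, and with $z_m$ denoting the value of $Z$ in node $m$,

$$\sum_ns_nV(n)=\sum_{n}\ \sum_{m\text{ child of }n}z_m\,(u_m\bar y_n-y_m).$$

By Farkas' lemma, $\mathcal A=\{X:s^\top X\ge0\text{ for all }s\in D\}$, where

$$D=\{s\ge0:\ y_m\le u_m\bar y_n\text{ for every node }n\text{ and child }m\}.$$

*Step 3. We pass to a generating family.* This is the factorization argument of Yannakakis [20]. Take a formulation of size $M$ with auxiliary variables $\xi$. Since $\mathcal A$ is a cone, passing to the recession cone removes the constant terms without changing the projection. Let $g_j(X,\xi)\ge0$, $j=1,\dots,M$, be the inequalities. For each $s\in D$, Farkas' lemma gives numbers $f_j(s)\ge0$ such that

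$$s^\top X=\sum_{j=1}^Mf_j(s)\,g_j(X,\xi)\quad\text{for all feasible }(X,\xi).$$

Every linear function that is nonnegative on $D$ has the form $s\mapsto s^\top X$ with $X\in\mathcal A$. Hence $f_1,\dots,f_M$ generate all such functions.

*Step 4. We sum over the nodes.* List the nonterminal nodes as $n_1,\dots,n_I$, with descendants before ancestors. Let

$$E_0=D,\qquad E_i=\{s\in D:\ \bar y_{n_1}=\dots=\bar y_{n_i}=0\}.$$

Let $F_i$ be the set of those $f_j$ that vanish identically on $E_i$ but not on $E_{i-1}$. The sets $F_i$ are disjoint.

Fix $n=n_i$, and let $m$ range over its $b_n$ children. The functions $y_m$ and $u_m\bar y_n-y_m$ are nonnegative on $D$ and vanish on $E_i$. Therefore, on $E_{i-1}$, they are generated by $F_i$.

Every point of the slice $P_n=\{0\le y_m\le u_m,\ \sum_my_m=1\}$ arises from some $s\in E_{i-1}$. To construct $s$, start with mass $1/\mathbb P[n]$ in the root. In each strict ancestor of $n$, pass all mass to the children according to the transition probabilities. In $n$, pass it on according to the given point. In all other nodes, leave the arriving mass where it is. Then $\bar y_n=1$, and $\bar y$ is nonzero only in $n$ and its ancestors, so $s\in E_{i-1}$.

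It follows that $|F_i|\ge\rho(P_n)$. The root coordinate of $s$ does not vanish identically on $E_I$, so some $f_j$ lies in none of the $F_i$. Hence

$$M\ge1+\sum_{n\text{ nonterminal}}\rho(P_n).$$

The margin of $P_n$ is at least $\min(\alpha,1-\alpha)/p^*$, and $\sum_nb_n=N-1$. Lemma 5.2 gives (ii) and (iii). ∎

## 6. Risk-adjusted final values.

If only $X_T$ matters, then the one-step values do not depend on $x$. Proposition 4.1 covers this case. For nested AVaR, we obtain the minimal size up to a term of lower order.

**Proposition 6.1.** *Let $\Phi_t[x,Y]=\mathrm{AVaR}^\alpha[Y]$ for all $t$, with $\alpha\in(0,1)$, and let $L=N-I$ be the number of terminal nodes. If $p^*<\min(\alpha,1-\alpha)$, then the least size of a linear formulation of the acceptance set lies between $2L-4I$ and $2L+I-1$. In particular, it is $(2+o(1))L$ as $p^*\to0$.*

*Proof.* Impose the first constraint of (5.1) only for $t=T$. Step 1 of the preceding proof shows that this is a formulation, of size $L+N-1$. Steps 2 and 3 apply with $D$ replaced by its face on which $s$ vanishes in all nonterminal nodes. The points of this face with $y_n=\mathbb P[n]$ in all nonterminal nodes form a product of slices, one for each node at time $T-1$. Their margins are above $1$, so Lemma 5.2(i) gives the lower bound. Finally, $I\le p^*N$, because every nonterminal node has at least $1/p^*$ children. ∎

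Proposition 4.1 leaves open whether other one-step values have formulations of linear size with arbitrary coefficients. We show that in the law-invariant coherent case such formulations still force mixtures of boundedly many AVaRs.

We use Kusuoka's theorem [12], whose continuity hypothesis holds automatically by [11]. It states that a law-invariant coherent risk-adjusted value $\pi$ on the bounded random variables of a standard atomless space satisfies

$$\pi[Y]=\min_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{AVaR}^a[Y]\,\mu(da)\tag{6.1}$$

for a weakly compact set $\mathcal M$ of probability measures. If $\pi$ is additive on comonotone random variables, then $\mathcal M$ can be taken to be a singleton.

**Proposition 6.2.** *Let $\pi$ be given by (6.1). Suppose that there is a constant $C$ such that, on every probability space with $n$ scenarios, the set $\{Y:\pi[Y]\ge0\}$ has a linear formulation of size at most $Cn$. Then (6.1) remains true if $\mathcal M$ is replaced by the set $\mathcal M'$ of those $\mu\in\mathcal M$ that have at most $2^C-1$ support points in $(0,1)$.*

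*Proof. Step 1. We count linear pieces.* A projection of a polyhedron with $M$ inequalities has at most $2^M$ nonempty faces; this is the counting argument of Goemans [8]. Since $\pi[Y]\ge r$ is equivalent to $\pi[Y-r]\ge0$, the function $\pi$ on $n$ scenarios is piecewise linear with at most $2^{Cn}$ different gradients.

*Step 2. We find unique minimizers.* For $f\in C^1[0,1]$, let $\bar f(a)=a^{-1}\int_0^af$, with $\bar f(0)=f(0)$. The function $\Psi(f)=\min_{\mu\in\mathcal M}\int\bar f\,d\mu$ is concave and continuous on a separable Banach space. By Mazur's theorem, it is Gâteaux differentiable on a dense set. At a point of this set, every minimizer $\mu$ represents the derivative. This determines the moments of $\mu$, so the minimizer is unique.

Fix such a point $f$ with $f'>0$. Suppose that its minimizer $\mu$ has at least $K\ge1$ support points in $(0,1)$. Separate $K$ of them by levels $0<\tau_0<\dots<\tau_K<1$ that are not atoms of $\mu$. The function

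$$h_\mu(\tau)=\int_{(\tau,1]}a^{-1}\mu(da)$$

is continuous at these levels and takes $K+1$ different values there.

*Step 3. We produce many gradients.* Take $d$ large scenarios of probability $(d-1)/d^2$ and $n$ small scenarios of probability $1/(dn)$. For $j\in\{0,\dots,K\}^n$, choose $Y_j$ within $1/d$ of $f(l/d)$ in the $l$th large scenario and within $1/d$ of $f(\tau_{j_i})$ in the $i$th small scenario. We can choose $Y_j$ with distinct values and such that $\pi$ is differentiable at $Y_j$.

Let $\mu_j$ be a minimizer in (6.1) for $Y_j$. The mixture with measure $\mu_j$ is linear near $Y_j$ and touches $\pi$ from above. So the partial derivative of $\pi$ for the $i$th small scenario, multiplied by $dn$, is the average of $h_{\mu_j}$ over the interval of quantile levels occupied by that scenario.

Let $d\to\infty$. All of the following limits are uniform in $n$, $j$, and $i$. The quantile function of $Y_j$ converges uniformly to $f$. By compactness and uniqueness, $\mu_j\to\mu$ weakly. Since $f'>0$, the interval of the $i$th small scenario shrinks to $\tau_{j_i}$. Hence the average tends to $h_\mu(\tau_{j_i})$.

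Thus, for some fixed $d$ and all $n$, the gradients at the points $Y_j$ are pairwise different. Step 1 gives $(K+1)^n\le2^{C(n+d)}$ for all $n$. Therefore $K+1\le2^C$, and $\mu\in\mathcal M'$.

*Step 4. We pass to the limit.* The minima over $\mathcal M$ and over $\mathcal M'$ agree for a dense subset of the functions $f$ with $f'>0$, and hence for all of them. For bounded $Y$, the function $a\mapsto\mathrm{AVaR}^a[Y]$ is a uniform limit of such $\bar f$: smooth the quantile function of $Y$, and add a small increasing linear function. So the two minima agree for every $Y$. ∎

**Corollary 6.3.** *Let $\pi$ be law invariant, coherent, and comonotone additive. Let either $\Phi_t[x,Y]=\pi[Y]$ for all $t$, or $\Phi_t[x,Y]=\min(x,\pi[Y])$ for all $t$. The following are equivalent.*

(i) *One stochastic linear program represents $R_0$ on every tree.*

(ii) *The acceptance sets have linear formulations of size $O(N)$, uniformly over all trees.*

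(iii) *$\pi$ is a finite convex combination of AVaRs with levels in $[0,1]$.*

*Proof.* Each constraint of a stochastic linear program gives at most $N$ inequalities, so (i) implies (ii). Assume (ii), and take a tree that branches only in the first period, into $n$ scenarios. It has $1+Tn$ nodes. With $X_0=0$ and $X_t=Y$ for $t\ge1$, we obtain the hypothesis of Proposition 6.2. Since $\mathcal M$ is a singleton, (iii) follows.

If (iii) holds, then $\pi$ is a polyhedral mixture. So is $\min(x,\pi[Y])$, by Lemma 3.2 with the additional generator $(1,0,0,0)$. Proposition 4.1 gives (i). ∎

For example, the expected minimum of two independent copies of $Y$ corresponds to $\mu(da)=2a\,da$. It is piecewise linear on every finite space, but its recursion has neither a stochastic linear program nor formulations of linear size.

## 7. Conclusion.

Among the recursions of Definition 2.2, the reformulation of [6] extends to the polyhedral mixtures of AVaR and to no others. The vertices and rays of the polyhedron give the constraints of the program. For the AVaR extension to processes, problem (5.1) has the least possible number of inequalities when the transition probabilities are below $\min(\alpha,1-\alpha)/9$.

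Three points are not settled here. We do not claim that the constant $9$ is optimal. For final values, the minimal size is determined only up to a multiple of the number of nonterminal nodes. For formulations of linear size with arbitrary coefficients, we have an equivalence in the comonotone case, and only a necessary condition for other law-invariant coherent values.
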